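# Norm Preservation by Max-Pooled CNN Layers beyond the 1/K Coherence Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Shang proved that a convolution+relu+max-pooling layer with $K$ filters preserves the norm of inputs synthesized from its filters. The theorem requires the filter coherence $\mu$ to be at most $1/(K-1)$ and the coefficients to be balanced, and the same report found that trained filters violate the coherence assumption.

We remove both assumptions, and we prove much stronger bounds for almost every set of $k$ synthesizing filters. The bounds apply to every filter bank and hold simultaneously for all coefficients and all positions in a pooling region of size $n$. The lower constant $1-k/K$, which the earlier theorem gives at $\mu\approx1/K$, persists whenever $\mu=o\big((k\log(2n)\log(Kn))^{-1/2}\big)$. If the mean square coherence is small and $k$ is polynomially smaller than $K^{m/(m+1)}$, the lower constant is $1-(m-1)\mu-o(1)$, so constant coherence is admissible. Both constants are optimal, and some dependence on $\log n$ is necessary.

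## 1 Introduction

A convolutional layer should neither erase its input nor amplify it too much. Write $f_{\rm cnn}$ for convolution followed by relu and max-pooling. Shang [1] expressed this requirement as a norm inequality and proved
$$(1-(K_a-1)\mu)\|x\|_2^2\le\|f_{\rm cnn}(x)\|_2^2\le(1+(\hat K_a-1)\mu)\|x\|_2^2. \tag{1}$$
Here $x$ is a positive combination of $K_a$ filters, each placed at one position, and $\hat K_a$ counts the nonzero features. The theorem assumes $\mu\le1/(K-1)$ and a lower bound on each nonzero coefficient. In the trained relu networks examined in [1], even the average coherence is many times larger than $1/K$.

Our contributions are as follows.

1. We prove (1) without either assumption. This step is short, and the lower constant cannot be improved for the worst set of filters.
2. Our main result treats all but a small fraction of the sets of $k$ filters. For these, the loss $k\mu$ falls to about $k/K+\mu\sqrt{k\log(2n)\log(Kn)}$. The positions and coefficients may be chosen adversarially after the set is known. A finer form uses mainly the mean square coherence, and there is a corresponding upper bound.
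3. We construct convolutional banks showing that the leading constants are exact and that pooling has a logarithmic price.

### 1.1 Related Work

Bruna et al. [2], Freeman and Haider [3], and Mixon and Qaddura [4] bound the stability of rectified or pooled layers through extremal frame bounds over activation patterns. Gilbert et al. [5] prove a restricted isometry property for inputs with one position per filter, assuming that the filters are random.

For deterministic convolutional dictionaries, Papyan et al. [6] analyze the forward pass at local sparsity of order $1/\mu$. Murray and Tanner [7] reach order $1/\mu^2$, up to a logarithm, by inserting random signs. Both analyses depend on the ratio of the smallest coefficient to the largest. Their coherence also includes the correlations between shifts of a single filter.

## 2 Mathematical analysis

Without pooling, our question concerns random subdictionaries. Tropp [8] shows that most of these are well conditioned if $\mu\lesssim1/\log K$ and the dictionary has small spectral norm. Barg et al. [9] introduced mean square coherence for this problem. The eigenvalue sampling theorem of Swartworth and Woodruff [10] gives an error of order $\mu\sqrt k$, up to logarithms, with no spectral hypothesis.

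With pooling, each set of $k$ filters generates $n^k$ subdictionaries, and all of them must be controlled at once. The block theorem of Bajwa et al. [11] would do this if the shifts of each filter were nearly orthonormal, which fails for smooth filters at small stride. It also measures coherence by operator norms of $n\times n$ blocks, which can be $n$ times larger than $\mu$. Subsampling theorems for dense constraint satisfaction [12, 13] also optimize over one label per sampled index, but their labels carry no arbitrary real amplitude.

The new feature of our result is uniformity over positions and amplitudes at a cost logarithmic in $n$. We assume nothing about the shifts of a single filter, and the lower bound has no spectral hypothesis. Section 2.1 fixes the notation, Section 2.2 states the bounds, and Section 2.3 examines their sharpness. All proofs are in Appendix B.

### 2.1 Problem Setup and Supporting Tools

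**Problem Setup.** We use the model of [1]. There are $K\ge2$ unit-norm filters $w_i\in\mathbb R^\ell$, a stride $s$, and $n$ positions. Put $D=\ell+(n-1)s$, and let $w_i^j\in\mathbb R^D$ be $w_i$ shifted by $(j-1)s$ coordinates. The matrix $W_i$ has rows $w_i^1,\dots,w_i^n$, and $W$ stacks the $W_i$. The $i$th coordinate of $f_{\rm cnn}(x)$ is
$$f_i(x)=\max\{0,\langle w_i^1,x\rangle,\dots,\langle w_i^n,x\rangle\}.$$

A vector $z\in\mathbb R^{Kn}$ has blocks $z_i\in\mathbb R^n$. It is *supported on* $S\subseteq[K]$ if $z_i=0$ for $i\notin S$. The inputs synthesized from $S$ are
$$V_S=\{W^Tc:\ c\ge0\text{ is supported on }S\text{ and has at most one nonzero entry per block}\}.$$
These conditions are assumptions A2.1 and A2.2 of [1]. We do not impose its coherence assumption A1 or its coefficient assumption A2.3. Let $C_1(S)$ and $C_2(S)$ be the infimum and supremum of $\|f_{\rm cnn}(x)\|_2^2/\|x\|_2^2$ over nonzero $x\in V_S$.

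For $i\ne p$ let $\mu_{ip}=\max_{j,q}|\langle w_i^j,w_p^q\rangle|$, and set $\mu_{ii}=0$. The *coherence* and *mean square coherence* are
$$\mu=\max_{i,p}\mu_{ip},\qquad \bar\mu^2=\max_i\frac1K\sum_p\mu_{ip}^2\le\mu^2.$$

Pooling leads to the following pair of dual norms on $\mathbb R^{Kn}$:
$$\|z\|=\Big(\sum_i\|z_i\|_1^2\Big)^{1/2},\qquad\|u\|_*=\Big(\sum_i\|u_i\|_\infty^2\Big)^{1/2}.$$
Let $H$ be $WW^T$ with its diagonal blocks set to zero. Then
$$z^THz=\|W^Tz\|_2^2-\sum_i\|W_i^Tz_i\|_2^2\ge-\|z\|^2. \tag{2}$$
Our upper bounds also use $\beta=\max_{\|z\|\le1}\|Hz\|_*$. It satisfies $\beta\le(K-1)\mu$ by Proposition A.1. It also satisfies $\beta\le\|W\|_{\rm op}^2$, since $\|z\|_2\le\|z\|$ and $H$ is a difference of two positive semidefinite matrices of norm at most $\|W\|_{\rm op}^2$.

**Lemma 2.1.** *Suppose that every $z$ supported on $S$ satisfies*
$$-\delta_-\|z\|^2\le z^THz\le\delta_+\|z\|^2,\qquad\|Hz\|_*^2\le\gamma\|z\|^2.$$
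*Then $C_1(S)\ge1-\delta_-$, and $\sum_{i\in S}f_i(x)^2\le(1+\delta_+)\|x\|_2^2$ for all $x\in\mathbb R^D$. If $\delta_-<1$, then $C_2(S)\le1+\delta_++\gamma/(1-\delta_-)$.*

**Tools from Sampling Theory.** Appendix A states the standard facts we use. Throughout, $1\le k\le K$ and $m\ge1$ are integers, $0<\epsilon\le1$, and $0<\eta<1$. The letter $C$ denotes absolute constants, which may change between occurrences. Set
$$\rho=\frac kK,\qquad\Lambda=\log(2n)\log\frac{2Kn}\eta,\qquad\Delta=(m-1)\mu+\frac C{\epsilon^2}\Big(\frac k\eta\Big)^{\frac1{2m}}\bar\mu\sqrt{k\Lambda}.$$
The parameters $m$ and $\epsilon$ are free and may be optimized.

### 2.2 Norm Bounds

**Bounds Between $\|\cdot\|_2$ and $\|f_{\rm cnn}(\cdot)\|_2$.** The next theorem replaces the Gershgorin estimate used in [1]. Its hypothesis is one-sided. By (2), it therefore applies to $-H$ with $b=1$ for every filter bank.

**Theorem 2.1.** *Let $G$ be a symmetric $Kn\times Kn$ matrix whose $(i,p)$ block has entries of absolute value at most $\mu_{ip}$. Suppose $b\ge0$ and $z^TGz\le b\|z\|^2$ for all $z$. Then, for all but a fraction $\eta$ of the $k$-element sets $S$,*
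$$z^TGz\le\big((1+\epsilon)\rho b+\Delta\big)\|z\|^2\quad\text{for every $z$ supported on $S$.}$$

Our **main theorem** follows.

**Theorem 2.2.** *Consider any filter bank, stride and pooling size.*

*(a) For every $k$-element set $S$ and every $x\in V_S$ with $\hat K_a$ nonzero features,*
$$(1-(k-1)\mu)\|x\|_2^2\le\|f_{\rm cnn}(x)\|_2^2\le\big(1+\min\{\beta,(\hat K_a-1)\mu\}\big)\|x\|_2^2.$$

*(b) Put*
$$\delta_-=(1+\epsilon)\rho\min\{1,\beta\}+\Delta,\qquad\delta_+=(1+\epsilon)\rho\beta+\Delta,\qquad\gamma=4\rho\beta^2+CK\bar\mu^2\Lambda.$$
*If $\delta_-<1$, then for all but a fraction $\eta$ of the $k$-element sets $S$,*
$$(1-\delta_-)\|x\|_2^2\le\|f_{\rm cnn}(x)\|_2^2\le\Big(1+\delta_++\frac\gamma{1-\delta_-}\Big)\|x\|_2^2\qquad\text{for all }x\in V_S.$$

Part (a) contains (1). The lower bound in (b) also extends to inputs outside $V_S$. Let $c\ge0$ be nonzero and supported on $S$, with any number of positions per filter. Put $\vartheta=\sum_i\|W_i^Tc_i\|_2^2/\|c\|^2$, which equals $1$ under A2.2. For the same sets $S$, every $x\in\mathbb R^D$ making an angle $\varphi\le\pi/2$ with $W^Tc$ satisfies
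$$\|f_{\rm cnn}(x)\|_2^2\ge(\vartheta-\delta_-)\cos^2\varphi\,\|x\|_2^2. \tag{3}$$

**Bounds for Concatenated Relu.** Replace $f_i(x)$ by $\max_j|\langle w_i^j,x\rangle|$ and allow signed coefficients. Lemma 2.1 and Theorem 2.2 then hold with the same proofs, taking $\hat z$ in Section B.1 to be signed. If the two signs are pooled in separate channels, the lower bounds persist and the upper bounds at most double.

**Significance.** Write $\Lambda_0=\log(2n)\log(Kn)$.

**Corollary 2.1.** *Along any sequence of filter banks with $k\to\infty$, the following hold for a fraction $1-o(1)$ of the $k$-element sets $S$.*

*(i) If $\mu\log k\to0$ and $k\bar\mu^2\Lambda_0\to0$, then $C_1(S)\ge1-k/K-o(1)$. Both hypotheses follow from $\mu=o((k\Lambda_0)^{-1/2})$.*

*(ii) Fix $m$ and $a<m/(m+1)$. If $k\le K^a$, $K\bar\mu^2\le K^{o(1)}$ and $\log(2n)\le K^{o(1)}$, then $C_1(S)\ge1-(m-1)\mu-o(1)$.*

*(iii) If $\mu\log k\to0$, $K\bar\mu^2\Lambda_0\to0$ and $\rho\beta^2\to0$, then $C_1(S)$ and $C_2(S)$ are both $1+o(1)$.*

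For example, suppose that half of the filters are used and $n$ is polynomial in $K$. Then (1) gives a lower constant of about $1/2$ at $\mu=1/(K-1)$. Part (i) gives the same constant for all $\mu=o(1/(\sqrt K\log K))$. Under the hypotheses of (ii), a typical set of $K^{0.7}$ filters has the lower constant that (1) gives for three filters.

### 2.3 Necessity of the Assumptions

**Proposition 2.1.** *Filter banks with the following properties exist. In (a)–(c), $n$ and $s$ may be prescribed arbitrarily.*

*(a) $\mu=1/(K-1)$, and $C_1(S)=(K-k)/(K-1)$ for every set of size $k<K$.*

*(b) Given $2\le m\le K$ and $0<\mu<1/(m-1)$, the coherence is $\mu$ and $K\bar\mu^2\le1$. The bound $C_1(S)\le1-(m-1)\mu$ holds for some $m$-element set, and for all but a fraction $2(1-\rho^m)^{\lfloor K/m\rfloor}$ of the $k$-element sets.*

*(c) Given $0<\alpha<1$ and $K\ge k\to\infty$, we have $\mu\le C\sqrt{\log K/k}$, and $C_1(S)\le\alpha^2$ for a fraction $1-o(1)$ of the $k$-element sets.*

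*(d) Given $\alpha,\rho_0\in(0,1)$, there are integers $g,Q$ with the following property. For every integer $h\ge1$ and prime $P\ge\max\{g,h\}$, some bank has*
$$K=gP,\qquad n=Q^h,\qquad\mu\le1/h,\qquad K\bar\mu^2\le g/h,$$
*and, for each $k\ge\rho_0K$, satisfies $C_1(S)\le9\alpha^2$ for all but a fraction $\alpha$ of the $k$-element sets.*

Part (a) shows that the constant in Corollary 2.1(i) is exact. Part (b) shows the same for (ii) when $k=\lfloor K^a\rfloor$ and $(m-1)/m<a<m/(m+1)$. With $m=k$, it also shows that exceptional sets cannot be avoided. By (c), the coherence range in (i) is optimal up to logarithmic factors.

Part (d) is specific to pooling. Taking $h/\log K\to\infty$ shows that the hypothesis $k\bar\mu^2\Lambda_0\to0$ cannot be weakened to $k\bar\mu^2\log n=O(1)$. Taking $h=P$ shows that, for exponentially large pooling regions, typical sets can fail already at $\mu=O(1/K)$.

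The terms $\rho\beta$, $\rho\beta^2$ and $K\bar\mu^2$ in the upper bound also occur. Take $n=1$ and all pairwise inner products equal to $\mu>0$, so that $\beta=(K-1)\mu$. A single filter has squared norm ratio $1+K\bar\mu^2$. A sum of $k$ filters has ratio $\lambda+k(K-k)\mu^2/\lambda$, where $\lambda=1+(k-1)\mu$.

## 3 Summary

For pooling regions of moderate size, the restriction $\mu\lesssim1/K$ comes from a small fraction of the filter sets. On the remaining sets, the lower norm bound survives at much larger coherence, uniformly over positions and amplitudes.

A factor $\sqrt{\log(Kn)}$ separates our sufficient condition on $\bar\mu$ from the obstruction in Proposition 2.1(d). The absolute constants are not optimized, and we do not claim a numerical certificate for the particular networks measured in [1].

# Appendix

## A Mathematical Tools

**Proposition A.1 (Schur test).** *Suppose the entries of the $(i,p)$ block of $M$ are bounded in absolute value by $\nu_{ip}=\nu_{pi}$. For $y,z$ supported on $S$,*
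$$|y^TMz|\le\Big(\max_{i\in S}\sum_{p\in S}\nu_{ip}\Big)\|y\|\|z\|.$$

This is Cauchy–Schwarz applied to $\sum_{i,p\in S}\nu_{ip}\|y_i\|_1\|z_p\|_1$.

**Proposition A.2 (smoothing).** *Let $\kappa=2e\log(en)$. There is a differentiable function $\Phi$ on $\mathbb R^{Kn}$ with $\Phi(0)=0$ and*
$$\Phi(u)\ge\tfrac12\|u\|_*^2,\qquad\Phi(u+v)\le\Phi(u)+\langle\nabla\Phi(u),v\rangle+\tfrac\kappa2\|v\|_*^2.$$
*Consequently, independent centered random vectors satisfy $\mathbb E\|\sum_pY_p\|_*^2\le\kappa\sum_p\mathbb E\|Y_p\|_*^2$.*

*Proof.* For $r\ge2$, the function $\phi=\frac12\|\cdot\|_r^2$ on $\mathbb R^n$ satisfies
$$\phi(u+v)\le\phi(u)+\langle\nabla\phi(u),v\rangle+\tfrac{r-1}2\|v\|_r^2;$$
see [14]. Take $r=2\log(en)$, so that $\|v\|_\infty^2\le\|v\|_r^2\le e\|v\|_\infty^2$, and put $\Phi(u)=\sum_i\phi(u_i)$. For the last claim, add the $Y_p$ one at a time. The linear terms have mean zero. ∎

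A *$\rho$-random set* contains each index independently with probability $\rho$.

**Proposition A.3.** *An increasing or decreasing property of sets is at most twice as likely for a uniform $k$-element subset of $[K]$ as for a $(k/K)$-random subset.*

Indeed, its probability is monotone in the size of the uniform subset, and $k$ is a median of the binomial distribution with parameters $K$ and $k/K$ [15].

**Proposition A.4 (Chernoff).** *If $X$ is a sum of independent $[0,1]$-valued variables, then $\mathbb P(X\ge m)\le(e\,\mathbb EX/m)^m$. Moreover, $\mathbb P(X>(1+\theta)\mathbb EX+t/\theta)\le e^{-t}$ for $0<\theta\le1$ and $t>0$.*

## B Proofs of the Results

### B.1 Proof of Lemma 2.1 and of (3)

For any $c\ge0$ and any $x$,
$$\langle x,W^Tc\rangle\le\sum_i\|c_i\|_1f_i(x)\le\|c\|\,\|f_{\rm cnn}(x)\|_2.$$
If $c$ is supported on $S$, then (2) gives $\|W^Tc\|_2^2\ge(\vartheta-\delta_-)\|c\|^2$. Together these prove (3) under the hypothesis of the lemma. Taking $x=W^Tc\in V_S$, for which $\vartheta=1$, gives $C_1(S)\ge1-\delta_-$.

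Now let $x$ be arbitrary. For each $i\in S$, let $\hat z_i$ contain $f_i(x)$ at one maximizing position and zeros elsewhere. Set the other blocks to zero. By (2),
$$\|\hat z\|^2=\langle W^T\hat z,x\rangle\le\sqrt{1+\delta_+}\,\|\hat z\|\,\|x\|_2.$$
Hence $\sum_{i\in S}f_i(x)^2=\|\hat z\|^2\le(1+\delta_+)\|x\|_2^2$.

Finally, let $x=W^Tc\in V_S$ and $\delta_-<1$. For $i\notin S$ we have $W_ix=(Hc)_i$, so
$$\sum_{i\notin S}f_i(x)^2\le\|Hc\|_*^2\le\gamma\|c\|^2\le\frac\gamma{1-\delta_-}\|x\|_2^2.\qquad∎$$

### B.2 Sampling Pooled Responses

Sums of squared maxima are also sampled in hypergraph sparsification [16, 17, 18]. We need a version whose error is measured in the non-Euclidean norm $\|\cdot\|$. The proof encodes a vector by a perceptron-type procedure, as in [19], and takes a union bound over level sets, in the spirit of [20].

**Lemma B.1.** *Let $I\subseteq[K]$, and let $a_{ij}\in\mathbb R^{Kn}$ satisfy $\|a_{ij}\|_*\le R$ for $i\in I$ and $j\le n$. Put $N_i(y)=\max_j|\langle a_{ij},y\rangle|$. Let $T$ contain each element of $I$ independently with probability at most $\rho$. With probability at least $1-\eta$, every $y$ satisfies*
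$$\Big(\sum_{i\in T}N_i(y)^2\Big)^{1/2}\le(1+\epsilon)\sqrt\rho\,\Big(\sum_{i\in I}N_i(y)^2\Big)^{1/2}+C\epsilon^{-3/2}\sqrt\Lambda\,R\|y\|.$$

*Proof.* By scaling, assume $R=1$ and consider only $\|y\|=1$, so that $N_i(y)\le1$. Put $\theta=\epsilon/10$ and $t_h=(1+\theta)^{-h}$.

*Step 1: a fixed family of sets.* Consider words over the alphabet consisting of the triples $(i,j,\pm)$ and a stop symbol. This alphabet has $A\le2Kn+1$ letters.

Suppose that a word $\omega$ ends with its $h$th stop. Each letter $(i,j,\pm)$ preceded by exactly $g-1$ stops contributes the vector $\pm(\theta t_g/\kappa)a_{ij}$. Let $u_\omega$ be the sum of these contributions, and define
$$J_\omega=\{i\in I:N_i(\nabla\Phi(u_\omega))>t_h\}.$$
These sets do not depend on $T$. Put $L=\log(2A/\eta)$. By Proposition A.4, the inequalities
$$|T\cap J_\omega|\le(1+\theta)\rho|J_\omega|+L|\omega|/\theta \tag{4}$$
hold for all such words, except with probability at most $\sum_{l\ge1}A^le^{-Ll}\le\eta$. Assume that they hold.

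*Step 2: encoding $y$.* Start from $u=0$ and run phases $h=1,2,\dots$. In phase $h$, as long as some letter satisfies
$$\pm\langle a_{ij},y-\nabla\Phi(u)\rangle>\theta t_h,$$
write that letter and add $\pm(\theta t_h/\kappa)a_{ij}$ to $u$. When no such letter remains, write a stop.

The potential $\langle u,y\rangle-\Phi(u)$ starts at zero and never exceeds $\|u\|_*-\frac12\|u\|_*^2\le\frac12$. By Proposition A.2, each update in phase $h$ increases it by at least $\theta^2t_h^2/(2\kappa)$. Thus every phase ends, and the numbers $b_h$ of updates satisfy
$$\sum_{h\ge1}b_ht_h^2\le\kappa/\theta^2. \tag{5}$$

Let $\omega_h$ be the word written by the end of phase $h$. At that time $N_i(y-\nabla\Phi(u))\le\theta t_h$ for every $i$. Since each $N_i$ is a seminorm,
$$\{i:N_i(y)>t_{h-1}\}\subseteq J_{\omega_h}\subseteq\{i:N_i(y)>(1-\theta)t_h\}. \tag{6}$$

*Step 3: summing over levels.* Put $d_h=t_h^2-t_{h+1}^2$. For $0\le v\le1$,
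$$v^2\le(1+\theta)^4\sum_{h\ge1}d_h\mathbf 1[v>t_{h-1}],\qquad\sum_{h\ge1}d_h\mathbf 1[v>(1-\theta)t_h]\le\frac{v^2}{(1-\theta)^2}.$$
To see this for $v>0$, note that each sum telescopes to $t_h^2$, where $h$ is the first index counted. In the first sum this index satisfies $h\ge2$ and $v\le t_{h-2}$.

Also, $|\omega_h|=\sum_{g\le h}(1+b_g)$. By (5),
$$\sum_hd_h|\omega_h|=\sum_g(1+b_g)t_g^2\le\frac1{2\theta}+\frac\kappa{\theta^2}\le\frac{2\kappa}{\theta^2}.$$
Multiply (4) for $\omega_h$ by $d_h$, sum over $h$, and use (6). This gives
$$\sum_{i\in T}N_i(y)^2\le\frac{(1+\theta)^5}{(1-\theta)^2}\,\rho\sum_{i\in I}N_i(y)^2+\frac{2(1+\theta)^4\kappa L}{\theta^3}.$$
Take square roots, and use $(1+\theta)^{5/2}/(1-\theta)\le1+\epsilon$ and $\kappa L\le C\Lambda$. ∎

### B.3 Quadratic Forms with Small Rows

The next proof uses decoupling, as in [21], and the minimax argument behind the dense model theorem [22, 23]. We replace a vector on the sample by a shorter vector on the full index set, where the one-sided hypothesis applies.

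**Lemma B.2.** *Let $M$ be symmetric with zero diagonal blocks, and let $\nu_{ip}$ be the largest absolute entry of its $(i,p)$ block. Suppose that $b\ge0$, that $z^TMz\le b\|z\|^2$ for all $z$, and that $\rho\sum_p\nu_{ip}^2\le R^2$ for all $i$.*

*Call $S$ regular if $\sum_{p\in S}\nu_{ip}^2\le R^2$ for every $i\in S$. The probability that a $\rho$-random set is regular and supports a vector $z$ with*
$$z^TMz>\big((1+\epsilon)\rho b+C\epsilon^{-2}\sqrt\Lambda\,R\big)\|z\|^2$$
*is at most $\eta$.*

*Proof.* Let $S$ be $\rho$-random and put $\theta=\epsilon/10$. Draw independent marks $\xi_i\in\{0,1\}$ of mean $\theta$, independently of $S$. Define
$$U=\{i\in S:\xi_i=1\},\qquad I=\Big\{i\notin U:\sum_{p\in U}\nu_{ip}^2\le R^2\Big\},\qquad T=S\cap I.$$
Conditionally on $U$, the elements of $I$ belong to $T$ independently with probability $\rho(1-\theta)/(1-\rho\theta)\le\rho$.

*Step 1: replacing vectors on $T$.* Let $\Pi$ be the diagonal matrix that fixes the blocks in $U$ and multiplies the other blocks by $\sqrt\rho$. For $i\in I$, let $a_{ij}$ be column $(i,j)$ of $\Pi M$. These vectors depend only on $U$, and $\|a_{ij}\|_*^2\le2R^2$.

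Apply Lemma B.1 conditionally on $U$, with accuracy $\theta$ and failure probability $\eta/2$. Let $\mathcal E$ be the event that its conclusion holds, and write its additive term as $E\|y\|$, where $E=C\theta^{-3/2}\sqrt\Lambda R$.

We claim that on $\mathcal E$, every $v$ supported on $T$ admits a vector $\bar v$ with
$$\|\bar v\|\le(1+\theta)\sqrt\rho\,\|v\|,\qquad\|\Pi M(v-\bar v)\|_*\le E\|v\|. \tag{7}$$
Let $\mathcal B$ be the set of vectors supported on $I$ that satisfy the first inequality. For each $y$ with $\|y\|\le1$, norm duality gives
$$\min_{\bar v\in\mathcal B}\langle y,\Pi M(v-\bar v)\rangle\le\|v\|\Big[\Big(\sum_TN_i(y)^2\Big)^{1/2}-(1+\theta)\sqrt\rho\Big(\sum_IN_i(y)^2\Big)^{1/2}\Big]\le E\|v\|.$$
The expression being minimized is affine in each of $y$ and $\bar v$, and both range over compact convex sets. The minimax theorem therefore gives a single $\bar v$ that works for all $y$. This proves (7).

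*Step 2: choosing the marks.* By Markov's inequality, $\mathbb P(\mathcal E\mid S)\ge1/2$ except for sets $S$ of total probability at most $\eta$. Fix a regular, nonexceptional $S$, and any $z$ supported on $S$ with $\|z\|=1$. Define
$$u_i=\frac{\xi_i}\theta z_i,\qquad v_i=\frac{1-\xi_i}{1-\theta}z_i,\qquad d=u-v.$$
Then $d_i=\zeta_iz_i$, where the $\zeta_i$ are independent and centered, with variance $1/(\theta(1-\theta))\le2/\theta$.

Put $g_{ip}=z_i^TM_{ip}z_p$. Regularity and Cauchy–Schwarz give $\sum_p|g_{ip}|\le R\|z_i\|_1$. Averaging over the marks, and using Proposition A.2 in the second estimate, we obtain
$$\mathbb E\|u\|^2=\frac1\theta,\qquad\mathbb E\|Md\|_*^2\le\frac{2\kappa}\theta\sum_p\|z_p\|_1^2\sum_i\nu_{ip}^2\le\frac{2\kappa R^2}{\rho\theta},$$
$$\mathbb E(z^TMd)^2\le\frac2\theta\sum_i\Big(\sum_pg_{ip}\Big)^2\le\frac{2R^2}\theta,\qquad\mathbb E(d^TMd)^2\le\frac8{\theta^2}\sum_{i,p}g_{ip}^2\le\frac{8R^2}{\theta^2}.$$
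Each of these four variables exceeds nine times its bound with probability at most $1/9$. Since $4/9<1/2$, some choice of marks satisfies $\mathcal E$ together with
$$\|u\|\le\frac3{\sqrt\theta},\qquad\sqrt\rho\,\|Md\|_*\le5R\sqrt{\frac\kappa\theta},\qquad|z^TMd|\le\frac{5R}{\sqrt\theta},\qquad\theta|d^TMd|\le9R. \tag{8}$$
Fix these marks.

*Step 3: bounding the form.* Since $u=z+(1-\theta)d$ and $v=z-\theta d$,
$$z^TMz=u^TMv-(1-2\theta)z^TMd+\theta(1-\theta)d^TMd\le u^TMv+14R/\sqrt\theta.$$
Regularity implies $T=S\setminus U$. Thus $v$ is supported on $T$, and $\|v\|\le1/(1-\theta)$. Take $\bar v$ from (7) and expand:
$$u^TMv=u^TM(v-\bar v)+d^TM\bar v+\bar v^TM(v-\bar v)+\bar v^TM\bar v.$$

- Because $\Pi u=u$, the first term is at most $E\|u\|\|v\|$.
- The second is at most $\|Md\|_*\|\bar v\|$.
- The third is at most $E\|\Pi^{-1}\bar v\|\|v\|\le E\rho^{-1/2}\|\bar v\|\|v\|$.
- The fourth is at most $b\|\bar v\|^2\le\rho b(1+\theta)^2/(1-\theta)^2\le(1+\epsilon)\rho b$.

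By (7) and (8), the first three terms sum to at most $C\theta^{-2}\sqrt\Lambda R$. Since $z$ was arbitrary, the lemma follows. ∎

### B.4 Proof of Theorem 2.1

The case $\mu=0$ is trivial. We may assume $m\le\lceil\log(k/\eta)\rceil$. Indeed, at that value $(k/\eta)^{1/(2m)}\le\sqrt e$, so the result for larger $m$ follows by enlarging $C$. In particular, $m\le C\Lambda$.

Supporting a vector that violates the conclusion is an increasing property of $S$. By Proposition A.3, it suffices to bound its probability by $\eta/2$ for a $\rho$-random set. Put
$$\sigma^2=K\bar\mu^2,\qquad R^2=e\rho\sigma^2(4k/\eta)^{1/m},\qquad\tau=R/\sqrt m.$$

The variable $X_i=\sum_{p\in S}\min\{1,\mu_{ip}^2/\tau^2\}$ is independent of the event $i\in S$, and its mean is at most $\rho\sigma^2/\tau^2$. Proposition A.4 gives $\mathbb P(X_i\ge m)\le\eta/(4k)$. Hence, except with probability at most $K\rho\cdot\eta/(4k)=\eta/4$,
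$$X_i<m\qquad\text{for every }i\in S. \tag{9}$$

Write $G=G'+M$, where $G'$ retains the blocks with $\mu_{ip}>\tau$. Under (9), each $i\in S$ has at most $m-1$ such blocks within $S$. Proposition A.1 then gives
$$z^TG'z\le(m-1)\mu\|z\|^2\qquad\text{for $z$ supported on $S$.}$$
Condition (9) also makes $S$ regular for $M$, because $m\tau^2=R^2$.

On the full index set we have $\sum_{p:\mu_{ip}>\tau}\mu_{ip}\le\sigma^2/\tau$. Therefore $z^TMz\le(b+\sigma^2/\tau)\|z\|^2$ for all $z$. Since $\rho\sigma^2\le R^2$, Lemma B.2 applies to $M$ with this bound and failure probability $\eta/4$.

Except with total probability $\eta/2$, every $z$ supported on $S$ thus satisfies
$$z^TGz\le\Big((m-1)\mu+(1+\epsilon)\rho b+\frac{2\rho\sigma^2}\tau+C\epsilon^{-2}\sqrt\Lambda R\Big)\|z\|^2.$$
Finally, $\rho\sigma^2/\tau\le\sqrt mR\le C\sqrt\Lambda R$, and $R\le2\sqrt e\,(k/\eta)^{1/(2m)}\bar\mu\sqrt k$. ∎

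### B.5 Proof of Theorem 2.2 and Corollary 2.1

For (a), Proposition A.1 allows $\delta_-=(k-1)\mu$ in Lemma 2.1. For the upper bound, apply the second conclusion of that lemma to $[K]$ with $\delta_+=\beta$, and to the set of nonzero features with $\delta_+=(\hat K_a-1)\mu$. The case $\hat K_a=0$ is trivial.

For (b), apply Theorem 2.1 to $-H$ with $b=\min\{1,\beta\}$, as permitted by (2), and to $H$ with $b=\beta$. Use failure probability $\eta/3$ each time, which changes only $C$. This supplies $\delta_-$ and $\delta_+$.

Next apply Lemma B.1 to the columns of $H$, with $I=[K]$, $R=\bar\mu\sqrt K$, accuracy $1/3$ and failure probability $\eta/6$. Here $\sum_iN_i(y)^2=\|Hy\|_*^2\le\beta^2\|y\|^2$. For $z$ supported on the $\rho$-random set $S$, we obtain
$$\|Hz\|_*=\max_{\|y\|\le1}z^THy\le\|z\|\max_{\|y\|\le1}\Big(\sum_{i\in S}N_i(y)^2\Big)^{1/2}\le\Big(\tfrac43\sqrt\rho\,\beta+C\bar\mu\sqrt{K\Lambda}\Big)\|z\|.$$
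By Proposition A.3, the resulting bound on $\|Hz\|_*$ fails for at most a fraction $\eta/3$ of the $k$-element sets. Squaring supplies $\gamma$, and Lemma 2.1 proves (b).

For parts (i) and (iii) of the corollary, take $\eta=1/k$ and $m=\lceil2\log k\rceil$. Then
$$\Delta\le2\mu\log k+C\epsilon^{-2}\bar\mu\sqrt{k\Lambda_0},$$
which tends to zero if $\epsilon\to0$ slowly enough. In (iii), we also have $\gamma\to0$ and $\rho\beta\le\sqrt{\rho\beta^2}\to0$.

For (ii), take $\epsilon=1$ and $\eta=1/\log K$. Then $\rho\to0$ and
$$(k/\eta)^{1/m}k\bar\mu^2\Lambda\le K^{a(1+1/m)-1+o(1)}\to0.$$
In each case the bound $C_1(S)\ge1-\delta_-$ is trivial when $\delta_-\ge1$. ∎

### B.6 Proof of Proposition 2.1

For (a)–(c) it suffices to treat $n=1$. Inserting $ns-1$ zeros between consecutive filter entries gives different positions disjoint supports. This preserves the coherences and the features of inputs built from the first position.

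**Parts (a) and (b).** There are $r$ unit vectors with all pairwise inner products $-\mu$ whenever $(r-1)\mu\le1$. Let $x$ be a sum of $t$ of them, and suppose $\lambda=1-(t-1)\mu>0$. Each summand has response $\lambda$, and the other vectors have nonpositive responses. Thus $\|x\|_2^2=t\lambda$ and $\|f_{\rm cnn}(x)\|_2^2=t\lambda^2$.

For (a), take $r=K$ and $t=k$. Theorem 2.2(a) gives the reverse inequality.

For (b), take $\lfloor K/m\rfloor$ mutually orthogonal groups with $r=m$, and make the remaining filters orthogonal to all others. Then $K\bar\mu^2=(m-1)\mu^2\le1$. Any $S$ containing a whole group has $C_1(S)\le1-(m-1)\mu$. A $\rho$-random set contains no whole group with probability $(1-\rho^m)^{\lfloor K/m\rfloor}$. Now apply Proposition A.3.

**Part (c).** Let $d=\lfloor k/4\rfloor$, and choose independent uniform unit vectors $u_i\in\mathbb R^d$. Set $w_i=(\sqrt{1-\alpha^2}\,u_i,\alpha e_i)\in\mathbb R^{d+K}$. The spherical cap bound $\mathbb P(|\langle u_i,u_p\rangle|>t)\le2e^{-dt^2/2}$ gives $\mu\le\sqrt{6\log K/d}$ with probability at least $1-1/K$.

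By Wendel's theorem [24], the convex hull of $k$ given $u_i$ misses the origin with probability $2^{1-k}\sum_{r<d}\binom{k-1}r=o(1)$. By Markov's inequality, some realization has the stated coherence and contains the origin in this hull for a fraction $1-o(1)$ of the sets $S$.

For such a set, choose a nonzero $c\ge0$ supported on $S$ with $\sum_ic_iu_i=0$. Then $x=W^Tc=(0,\alpha c)$ and $f_{\rm cnn}(x)=\alpha^2c$.

**Part (d).** Choose $g\ge2$, and then $Q\ge2$, so that
$$g(1-\rho_0)^{g-1}+(2\pi g/Q)^2\le\alpha^5\rho_0.$$
Index the filters by the points of $\{1,\dots,g\}\times\mathbb F_P$. Consider the $hP$ lines
$$\{(b,tb+y):1\le b\le g\},\qquad1\le t\le h,\quad y\in\mathbb F_P.$$
Each point lies on one line of each slope $t$, and two points share at most one line.

View $\mathbb C^{\rm lines}\oplus\mathbb R^K$ as a real Euclidean space, and let the stride $s$ be its dimension. Let $O$ be the orthogonal map that fixes $\mathbb R^K$ and rotates the coordinate of each line of slope $t$ by the angle $2\pi/Q^t$. For $N\ge n=Q^h$, define
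$$v_i=\sqrt{\frac{1-\alpha^2}h}\sum_{\text{lines }a\ni i}e_a+\alpha e_i,\qquad w_i=N^{-1/2}(v_i,O^{-1}v_i,\dots,O^{-(N-1)}v_i).$$
These filters have unit norm. For $0\le j,q<n$,
$$\langle w_i^{j+1},w_p^{q+1}\rangle=(1-|j-q|/N)\,\langle O^jv_i,O^qv_p\rangle.$$
Hence $\mu_{ip}\le1/h$, and $\mu_{ip}=0$ unless $i$ and $p$ share a line. This gives the stated bounds on $\mu$ and $\bar\mu$.

For fixed coefficients, the norm ratio is a continuous function of this Gram matrix wherever the input is nonzero. We will use only finitely many coefficient vectors. It therefore suffices to prove $\|f_{\rm cnn}(x)\|_2\le2\alpha\|x\|_2$ with the shifts replaced by the vectors $O^jv_i$, and then take $N$ large.

Write $j=\sum_{t=1}^hj_tQ^{t-1}$ in base $Q$. The fractional part of $j/Q^t$ lies in $[j_t/Q,(j_t+1)/Q)$. Thus the choice of $j$ prescribes all $h$ phases of $O^jv_i$ independently, each to within an angle $2\pi/Q$.

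Given $S$ and a line $a$ meeting it in $d\ge1$ points, assign the $d$th roots of unity to those points as target phases. Choose $j(i)$ to approximate the $h$ targets of each $i\in S$, and put
$$x=\sum_{i\in S}O^{j(i)}v_i=(r,\alpha\mathbf 1_S).$$
The targets on a line sum to zero when $d\ge2$. Consequently,
$$|r_a|^2\le h^{-1}\big((2\pi g/Q)^2+\mathbf 1[\,|S\cap a|=1\,]\big).$$

For a uniform $k$-element set, $\mathbb P(|S\cap a|=1)\le g(1-\rho_0)^{g-1}$. Summing over the lines gives $g\,\mathbb E\|r\|_2^2\le\alpha^5\rho_0K\le\alpha^5k$. Therefore $g\|r\|_2^2\le\alpha^4k$ for all but a fraction $\alpha$ of the sets.

By Cauchy–Schwarz, $f_i(x)\le(\sum_{a\ni i}|r_a|^2)^{1/2}+\alpha^2\mathbf 1_S(i)$. Each line has $g$ points, so for these sets
$$\|f_{\rm cnn}(x)\|_2\le\sqrt g\,\|r\|_2+\alpha^2\sqrt k\le2\alpha^2\sqrt k\le2\alpha\|x\|_2.\qquad∎$$
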